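# Sweep splittings: coordinate update rates at FFT cost for convolution problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate update methods can take fewer passes than full update methods because their step sizes depend on the row norms or diagonal entries of a matrix instead of its operator norm. For a convolution with a wide kernel this gain is normally lost, since the fast Fourier transform (FFT) accelerates the full update but not a randomly chosen coordinate update.

This paper obtains both advantages at once for convex problems in which a convolution on an $n$-point grid of fixed dimension couples separable proximable functions. We give randomized algorithms that update every coordinate once in $n\,\mathrm{polylog}\,n$ exact arithmetic operations. Up to logarithmic factors, their bounds on the number of passes replace the operator norm by the Euclidean norm of the kernel for primal-dual problems, and by the diagonal entry for positive semidefinite Toeplitz quadratics with a strongly convex separable term. This improves the bounds of FFT-based proximal methods by a factor of up to $\sqrt n$, ignoring logarithms. The main tool is a triangular splitting that exists for every monotone matrix and needs only a pairwise uniform update order. Applications include deblurring, Fourier sampling, and Gaussian process regression on grids with missing data.

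## 1. Introduction

This paper studies coordinate update methods for problems built from convolutions. Peng, Wu, Xu, Yan and Yin [19] call an operator *coordinate friendly* when updating one of its $n$ coordinates costs about $1/n$ of a full update. For such operators, the larger steps that coordinate updates allow become a saving in running time.

Convolutions, which are basic to the imaging problems of [19], do not fit this framework when their kernels are wide. A full update costs $O(n\log n)$ operations by the FFT, while the direct update of one coordinate can cost order $n$. One has therefore had to choose between cheap passes and large steps. We show that, up to logarithmic factors, both are available.

Let $\Omega=\prod_{j=1}^p\{0,\dots,n_j-1\}$ be a grid with $n\ge2$ points. A kernel $\psi:\Omega-\Omega\to\mathbb R$ defines the multilevel Toeplitz matrix $T_\psi=(\psi(i-j))_{i,j\in\Omega}$. Periodic convolutions are included by extending their kernels periodically. We consider matrices given in the form
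$$
A=\sum_{k=1}^r U_kT_{\psi_k}V_k,\qquad \ell:=\sum_{k=1}^r\|\psi_k\|_2, \tag{1}
$$
where the kernels are nonzero and $U_k,V_k$ are diagonal with entries in $[-1,1]$. The diagonal factors model masks and spatially varying blur. Our two problems are
$$
\operatorname*{minimize}_x\ f(x)+g(x)+h(Ax) \tag{2}
$$
and
$$
\operatorname*{minimize}_x\ \tfrac12x^\top Hx+g(x). \tag{3}
$$
Here $\nabla f$ is $L$-Lipschitz, and $H$ is a symmetric positive semidefinite matrix of the form (1) with largest diagonal entry $\beta>0$.

§2 defines sweep splittings and constructs one for every monotone matrix. §3 computes them for convolutions. §4 presents the algorithms and their complexity, and §5 gives applications.

All functions below are closed, proper and convex, and $g,h$ are sums of functions of single coordinates. An *operation* is an exact arithmetic operation on complex numbers or the evaluation of one scalar proximal map. Square roots and roots of unity are available, and the problem constants are known. Constants in $O(\cdot)$ depend only on $p$. The notation $\tilde O(\cdot)$ also hides powers of the logarithms of $n$, $1/\epsilon$, and the condition ratio in the bound.

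### 1.1. Related Algorithmic Frameworks

**Full-update literature.** Accelerated proximal gradient and primal-dual methods [17, 5] apply the FFT at each iteration, and their iteration counts depend on $\|A\|$ or $\|H\|$. Douglas–Rachford splitting can invert a circulant exactly, but its known rate for a general $g$ still involves the operator norm [9].

For quadratic $g$, problem (3) is a Toeplitz-plus-diagonal linear system. Preconditioners have been analyzed under additional assumptions on the entries [18]. Without such assumptions, the trace bound for conjugate gradients [22] gives $\tilde O(1+(n\beta/\mu)^{1/3})$ products with $H$, where $\mu$ is the strong convexity modulus of $g$.

**Random-order literature.** Randomized coordinate methods [16, 13, 14] and their primal-dual versions [24, 6] have pass counts that depend on $\beta$ or on row norms. A pass costs order $n^2$ for a dense kernel. Dynamic convolution reduces one update or query to $\tilde O(\sqrt n)$ operations [20], which is essentially optimal in algebraic models when both convolved vectors may change [8]. A loss of $\sqrt n$, however, cancels the largest possible gain from coordinate step sizes.

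**Fixed-order literature.** A Gauss–Seidel pass in the natural order can be computed in $O(n\log^2n)$ operations by the divide-and-conquer method for Volterra equations [10]. But cyclic coordinate descent can be slower than the random order by a factor of order $n^2$, even on a circulant matrix [23]. Uniformly random permutations repair that example [12] (see [25] for a recent general analysis), but they destroy Toeplitz structure.

### 1.2. Contributions of This Paper

The table gives operation counts for $r=1$ and $f=0$, omitting logarithmic factors and the cost of one pass. For (2), the primal-dual optimality system is assumed $\mu$-strongly monotone. For (3), $g$ is assumed $\mu$-strongly convex.

| Method | Problem (2) | Problem (3) |
|---|---|---|
| Full updates with the FFT | $n\Vert A\Vert/\mu$ | $n\sqrt{\Vert H\Vert/\mu}$ |
| Direct random coordinate updates | $n^2\ell/\mu$ | $n^2\sqrt{\beta/\mu}$ |
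| Theorems 2 and 3 | $n\ell/\mu$ | $n\sqrt{\beta/\mu}$ |

For $A=T_\psi$ we have $2^{-p/2}\ell\le\|A\|\le(2^pn)^{1/2}\ell$. We also have $\beta\le\|H\|\le n\beta$. Constant kernels attain both upper bounds up to constants, so the gain can reach $\sqrt n$. No smoothness, decay or sparsity of the kernel is assumed. Theorem 2 also covers problems without strong monotonicity. Proposition 2 shows that methods based only on full products with $H$ cannot match Theorem 3.

Several ingredients are known:

- Random affine permutations come from universal hashing [4] and are standard in sparse Fourier algorithms [11].
- Nonsymmetric preconditioned resolvents are studied in [3].
- Our energy estimate is a passivity argument [7], and its use of dyadic scales follows the idea of the Rademacher–Menshov inequality.
- The outer loops are inexact proximal point iterations [21].

To our knowledge, the splitting in Theorem 1 and the resulting complexity bounds are new.

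Our guarantees are in mean square and concern whole passes in an order chosen by the algorithm. The triangular matrix we use is not the Gauss–Seidel one. We do not claim that convolutions are coordinate friendly for arbitrary index sequences.

## 2. Sweep Splittings

### 2.1. Notation

In this section vectors have $N\ge2$ coordinates, indexed by $0,\dots,N-1$, and
$$\Lambda:=\lceil\log_2N\rceil+2 .$$
A real matrix $S$ is *monotone* if $\langle Sx,x\rangle\ge0$ for all $x$. For symmetric $Q\succeq0$, we write $\langle x,y\rangle_Q=x^\top Qy$ and $\|x\|_Q^2=\langle x,x\rangle_Q$. An operator $\mathcal G$ is *separable* if it is a product of maximally monotone operators $\mathcal G_i$ on $\mathbb R$. See [1] for standard facts on monotone operators.

A random permutation $\pi$ is *pairwise uniform* if, for all $t\ne t'$, the pair $(\pi(t),\pi(t'))$ is uniform over ordered pairs of distinct indices. Every order below has this property. For prime $N$, an example is the *affine order*
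$$
\pi(t)=at+b \bmod N, \tag{4}
$$
where $a\ne0$ and $b$ are independent uniform residues.

We write $\Pi_t$ for the orthogonal projector onto coordinate $\pi(t)$. A matrix $M$ is *$\pi$-triangular* if $M_{\pi(t),\pi(t')}=0$ whenever $t'>t$.

### 2.2. Sweeps and Their Convergence

Consider the inclusion
$$
0\in Sx+\mathcal Bx+\mathcal Gx, \tag{5}
$$
where $S$ is a monotone matrix, $\mathcal B$ is monotone and $L$-Lipschitz, and $\mathcal G$ is separable and $\lambda$-strongly monotone with $\lambda>0$. It has a unique solution $x^*$. A *sweep* maps $x$ to the solution $x^+$ of
$$
0\in Sx+\mathcal Bx+M(x^+-x)+\mathcal Gx^+ . \tag{6}
$$
If $M$ is $\pi$-triangular with nonnegative diagonal, then (6) determines $x^+_{\pi(0)},x^+_{\pi(1)},\dots$ one at a time, each by a scalar inclusion.

**Definition 1 (sweep splitting).** A $\pi$-triangular matrix $M$, depending on $\pi$, is a *sweep splitting of $S$ with constant $c$* if, for every fixed $d\in\mathbb R^N$,
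$$
\mathbb E\,\sup_{e\in\mathbb R^N}\ \langle Sd-M(d+e),\,e\rangle\le c\|d\|^2 . \tag{7}
$$

Taking $d=0$ shows that $M$ is almost surely monotone, so its diagonal is nonnegative.

**Example 1 (full update).** For monotone $S\ne0$, take $M=\|S\|I$. The supremum in (7) equals $\|(S-M)d\|^2/(4\|S\|)$, so $c=\|S\|/2$ is admissible. In this case (6) is the forward-backward update.

**Proposition 1.** *If $M$ is a sweep splitting of $S$ with constant $c$, and $\lambda\ge16c+4L$, then*
$$\mathbb E\|x^+-x^*\|^2\le\tfrac14\|x-x^*\|^2 .$$

*Proof.* Let $d=x^*-x$ and $e=x^+-x^*$. By (5), (6) and the strong monotonicity of $\mathcal G$,
$$
\lambda\|e\|^2\le\langle Sd-M(d+e),e\rangle+L\|d\|\|e\| .
$$
The last term is at most $\frac\lambda2\|e\|^2+\frac{L^2}{2\lambda}\|d\|^2$. By (7),
$$\mathbb E\|e\|^2\le\Big(\frac{2c}\lambda+\frac{L^2}{\lambda^2}\Big)\|d\|^2\le\frac3{16}\|d\|^2 .\qquad\square$$

Our goal is to replace $\|S\|$ in Example 1 by the largest row norm of $S$.

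### 2.3. An Energy Inequality

We will update coordinate $\pi(t)$ using $Sv_t$, where $v_t$ is a running estimate of the solution. It is obtained by filtering the updates made so far and is never formed explicitly. In an affine order, two indices reveal all later ones, so martingale arguments are unavailable. We compensate with a filter that dissipates energy at every time scale.

Let $\alpha_j=1-2^{-j}$ and
$$
D(z):=\frac1N+\sum_{j=0}^{\Lambda-2}2^{-j}\,\frac{1-z}{1-\alpha_jz}. \tag{8}
$$
We also write $D$ for the $N\times N$ lower triangular Toeplitz matrix whose entry $D_{tt'}$ is the coefficient of $z^{t-t'}$ in (8). Let $\mathbf 1$ be the all-ones vector.

**Lemma 1.** *The matrix $\frac12(D+D^\top)$ is positive definite. Its inverse $P$ satisfies*
$$
\operatorname{tr}P\le4\Lambda N,\qquad (D\mathbf 1)^\top P(D\mathbf 1)\le4\Lambda^3 .
$$

The proof is in Appendix A.

Let $\nu>0$, and let $Q,R$ be matrices with $Q$ symmetric positive semidefinite and $QR=S^\top$. Given $x$, $y$ and $x^+$, the running estimates are required to satisfy
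$$
\nu\sum_{t'\le t}D_{tt'}(v_{t'}-y)=R\Big(\Pi_t(x^+-x)-\frac{v_t-x}{N}\Big),\qquad 0\le t<N. \tag{9}
$$
We will use the two choices $(Q,R)=(I,S^\top)$ and, for symmetric $S\succeq0$, $(Q,R)=(S,I)$.

**Lemma 2 (energy inequality).** *Fix any $x,y,x^*\in\mathbb R^N$ and let $\omega=\max_i(SR)_{ii}$. There is a random variable $\mathcal E\ge0$, determined by $\pi$ and these fixed vectors, such that*
$$
\mathbb E\,\mathcal E\le\frac{2\Lambda\omega}{\nu}\|x-x^*\|^2+\nu\Lambda^3\|y-x^*\|_Q^2, \tag{10}
$$
*and such that all $x^+,v_0,\dots,v_{N-1}$ satisfying (9) obey*
$$
\sum_t\langle S(v_t-x^*),\Pi_t(x^+-x^*)\rangle\ \ge\ \frac1N\sum_t\langle S(v_t-x^*),v_t-x^*\rangle-\mathcal E . \tag{11}
$$

*Proof.* Put $d=x^*-x$, $e=x^+-x^*$ and $w_t=v_t-x^*$. Define
$$
\xi_t=\Pi_td-\frac dN,\qquad \eta_t=R\xi_t-\nu(D\mathbf 1)_t\,(x^*-y).
$$
Equation (9) becomes
$$
R\Big(\Pi_te-\frac{w_t}N\Big)=\nu\sum_{t'}D_{tt'}w_{t'}-\eta_t .
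$$
Since $QR=S^\top$, we have $\langle w,Ru\rangle_Q=\langle Sw,u\rangle$ for all $w,u$. Take the $Q$-inner product with $w_t$ and sum over $t$:
$$
\sum_t\langle Sw_t,\Pi_te\rangle-\frac1N\sum_t\langle Sw_t,w_t\rangle
=\nu\sum_{t,t'}D_{tt'}\langle w_t,w_{t'}\rangle_Q-\sum_t\langle w_t,\eta_t\rangle_Q . \tag{12}
$$
For scalar sequences $\varphi,\chi\in\mathbb R^N$, completing the square gives
$$\nu\varphi^\top D\varphi-\varphi^\top\chi\ge-\frac1{4\nu}\chi^\top P\chi .$$
Apply this to each coordinate of $(Q^{1/2}w_t)_t$ and $(Q^{1/2}\eta_t)_t$. The right side of (12) is then at least $-\mathcal E$, where
$$
\mathcal E:=\frac1{4\nu}\sum_{t,t'}P_{tt'}\langle\eta_t,\eta_{t'}\rangle_Q .
$$
This quantity does not involve $x^+$ or the $v_t$, and (11) follows.

It remains to prove (10). Each $\pi(t)$ is uniform, so $\mathbb E\xi_t=0$. Since $R^\top QR=SR$,
$$
\sigma^2:=\mathbb E\|R\xi_t\|_Q^2\le\mathbb E\|R\Pi_td\|_Q^2=\frac1N\sum_i(SR)_{ii}d_i^2\le\frac\omega N\|d\|^2 .
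$$
All pairs $(\xi_t,\xi_{t'})$ with $t\ne t'$ have the same law, and $\sum_t\xi_t=0$. Hence
$$\mathbb E\langle R\xi_t,R\xi_{t'}\rangle_Q=-\frac{\sigma^2}{N-1}\qquad(t\ne t').$$
By Lemma 1,
$$
\mathbb E\sum_{t,t'}P_{tt'}\langle R\xi_t,R\xi_{t'}\rangle_Q
=\frac{\sigma^2}{N-1}\big(N\operatorname{tr}P-\mathbf 1^\top P\mathbf 1\big)\le8\Lambda\omega\|d\|^2 .
$$
The deterministic parts of the $\eta_t$ contribute at most $4\nu^2\Lambda^3\|y-x^*\|_Q^2$ to the double sum, and the cross terms have mean zero. Dividing by $4\nu$ gives (10). $\square$

### 2.4. A Splitting for Every Monotone Matrix

**Theorem 1.** *Let $S$ be a monotone matrix whose rows have Euclidean norm at most $\varrho$, where $\varrho>0$, and let $\pi$ be pairwise uniform. Set $\nu=\varrho/\Lambda$ and define matrices $K_u$ by the power series*
$$
\sum_{u\ge0}K_uz^u=S\Big(\nu D(z)I+\frac{S^\top}N\Big)^{-1}S^\top . \tag{13}
$$
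*Then the $\pi$-triangular matrix with entries*
$$M_{\pi(t),\pi(t')}=(K_{t-t'})_{\pi(t),\pi(t')}\qquad(t'\le t)$$
*is a sweep splitting of $S$ with constant $3\Lambda^2\varrho$.*

*Proof.* The matrix $\nu D(0)I+S^\top/N$ has positive definite symmetric part, so the series is well defined. Apply Lemma 2 with
$$Q=I,\qquad R=S^\top,\qquad x=y=0,\qquad x^*=d .$$
Then $\omega\le\varrho^2$, and (10) gives $\mathbb E\mathcal E\le3\Lambda^2\varrho\|d\|^2$.

For any $e$, let $x^+=d+e$. Equation (9) has a unique solution, and by (13) it satisfies
$$Sv_t=\sum_{t'\le t}K_{t-t'}\Pi_{t'}x^+ .$$
Thus $(Sv_t)_{\pi(t)}=(Mx^+)_{\pi(t)}$, and the left side of (11) equals $\langle M(d+e)-Sd,e\rangle$. Since $S$ is monotone, (11) gives $\langle Sd-M(d+e),e\rangle\le\mathcal E$ for every $e$. $\square$

## 3. Sweep Splittings of Convolutions

From now on, $N$ is prime and $\pi$ is the affine order (4). We use three standard facts [2]: a discrete Fourier transform of length $m$, a product of polynomials of degree $m$, and $m$ terms of a quotient of power series each cost $O(m\log m)$ operations.

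### 3.1. Combinations of Splittings

**Lemma 3.** *Let $M_k$ be sweep splittings of $S_k$ with constants $c_k$, all for the same $\pi$. Let $\Delta_k$ be fixed diagonal matrices with entries in $[-1,1]$. Then $\sum_k\Delta_kM_k\Delta_k$ is a sweep splitting of $\sum_k\Delta_kS_k\Delta_k$ with constant $\sum_kc_k$.*

*Proof.* The sum is $\pi$-triangular. The inner product in (7) equals
$$\sum_k\langle S_k\Delta_kd-M_k(\Delta_kd+\Delta_ke),\,\Delta_ke\rangle .$$
Bound each term by its own supremum and use $\|\Delta_kd\|\le\|d\|$. $\square$

### 3.2. Computing a Sweep

Call a $\pi$-triangular matrix $M$ *$r$-structured* if the reordered matrix $(M_{\pi(t),\pi(t')})_{t,t'}$ is given as a sum of $r$ products of the form (diagonal)(lower triangular Toeplitz)(diagonal).

**Lemma 4.** *If $S$ is a monotone circulant, then the matrix $M$ of Theorem 1 is $1$-structured. Its description can be computed in $O(N\log^3N)$ operations.*

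*Proof.* Let $\zeta$ be a primitive $N$th root of unity. One Fourier transform gives the eigenvalues $\sigma_k$ in the representation
$$S_{ij}=\frac1N\sum_k\sigma_k\zeta^{k(i-j)} .$$
They have nonnegative real parts, and the corresponding eigenvalues of $S^\top$ are $\bar\sigma_k$. Since $\pi(t)-\pi(t')\equiv a(t-t')$, formula (13) gives $M_{\pi(t),\pi(t')}=m_{t-t'}$, where
$$
\sum_{u\ge0}m_uz^u=\sum_{k=0}^{N-1}\frac{|\sigma_k|^2}{N\nu D(\zeta^{ak}z)+\bar\sigma_k}. \tag{14}
$$

By (8), each summand is a ratio of polynomials of degree less than $\Lambda$, and its denominator is nonzero at $z=0$. Once $D$ has been written as a single fraction, each summand is formed in $O(\Lambda)$ operations.

Add the $N$ fractions along a balanced binary tree. Each of the $O(\log N)$ levels multiplies polynomials of total degree $O(N\Lambda)$ and costs $O(N\log^2N)$. One power series division then yields $m_0,\dots,m_{N-1}$. $\square$

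The next lemma is the method of [10].

**Lemma 5.** *Let $M$ be $r$-structured with nonnegative diagonal, let $\mathcal G$ be separable, and let $\lambda>0$. For any vectors $q,x$, the inclusion*
$$0\in q+M(x^+-x)+\lambda x^++\mathcal Gx^+$$
*can be solved with $O(rN\log^2N)$ arithmetic operations and one resolvent of each $\mathcal G_i$.*

*Proof.* List the coordinates in the order $\pi$ and solve recursively for the first half. Add its contribution to the second half of $q$, which takes $r$ Toeplitz products. Then solve recursively for the second half. A single coordinate requires one resolvent. The cost satisfies $T(m)\le2T(\lceil m/2\rceil)+O(rm\log m)$. $\square$

### 3.3. Reduction to Circulants

Let $W=2^pn$, and choose a prime $N\in[6W,12W]$. The linear map
$$\phi(i)=i_1+(2n_1)i_2+(2n_1)(2n_2)i_3+\cdots$$
sends $\Omega$ into $[0,W)$ and is injective on $\Omega-\Omega$. *Padding* a matrix means placing its coordinates at specified residues modulo $N$ and filling the remaining rows and columns with zeros.

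**Lemma 6.** *Let $A$ have the form (1).*

*(a) After padding, $A=\sum_kU_kC_kV_k$ with circulant matrices $C_k$.*

*(b) After padding, the matrix*
$$S=\begin{bmatrix}0&A^\top\\-A&0\end{bmatrix}$$
*has an $r$-structured sweep splitting with constant $3\sqrt2\,\Lambda^2\ell$. It can be computed in $O(rN\log^3N)$ operations.*

*Proof.* (a) Place coordinate $i$ at $\phi(i)$. Let $C_k$ have kernel value $\psi_k(u)$ at the residue $\phi(u)$, for $u\in\Omega-\Omega$, and zero elsewhere. These residues are distinct because $|\phi(u)|<W$.

(b) Place primal coordinate $j$ at $\phi(j)$ and dual coordinate $i$ at $2W+\phi(i)$. Differences of two positions of the same type lie in $(-W,W)$. Dual minus primal differences lie in $(W,3W)$, and their negatives lie in $(-3W,-W)$. These three intervals are disjoint modulo $N$.

Let $C_k$ be the circulant with kernel value $-\psi_k(u)$ at $2W+\phi(u)$, value $\psi_k(u)$ at $-2W-\phi(u)$, and zero elsewhere. It is skew-symmetric, hence monotone, and its rows have norm $\sqrt2\|\psi_k\|_2$.

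Let $\Delta_k$ carry $V_k$ at the primal positions, $U_k$ at the dual positions, and zero elsewhere. Then $S=\sum_k\Delta_kC_k\Delta_k$. Apply Theorem 1 and Lemma 4 to each $C_k$, and combine the results by Lemma 3. $\square$

On padded coordinates we let $\mathcal G_i$ be a suitable positive multiple of the identity and start from zero. These coordinates remain zero and do not affect the others.

## 4. Algorithms and Their Complexity

### 4.1. Primal-dual Problems

With a dual variable $s$ and $z=(x,s)$, the primal-dual optimality system of (2) is
$$
0\in\mathcal Az:=\underbrace{\begin{bmatrix}0&A^\top\\-A&0\end{bmatrix}}_{S}z+\underbrace{\begin{bmatrix}\nabla f(x)\\0\end{bmatrix}}_{\mathcal Bz}+\underbrace{\begin{bmatrix}\partial g(x)\\\partial h^*(s)\end{bmatrix}}_{\mathcal Gz}.
$$
By Moreau's identity, the resolvents of $\mathcal G$ reduce to scalar proximal maps of $g$ and $h$.

> **Algorithm 1** (for $\mu$-strongly monotone $\mathcal A$).
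>
> Set $z=z^0$, $\lambda=48\sqrt2\,\Lambda^2\ell+4L+\mu$, and $\theta=\mu/(\lambda+\mu)$. Repeat the following $\lceil2\theta^{-1}\ln(1/\epsilon)\rceil$ times.
>
> 1. Set $\bar z=z$.
> 2. Perform $\lceil\log_2(2/\theta)\rceil$ sweeps. In each, draw a fresh affine order, form $M$ by Lemma 6(b), and replace $z$ by the solution $z^+$ of
> $$0\in Sz+\mathcal Bz+M(z^+-z)+\lambda(z^+-\bar z)+\mathcal Gz^+ .$$

**Theorem 2.** *Consider (2) with $A$ of the form (1), separable $g$ and $h$, and $L$-Lipschitz $\nabla f$. Each sweep costs $O(rn\log^3n)$ operations and one evaluation of $\nabla f$.*

*(a) Suppose $\mathcal A$ is $\mu$-strongly monotone with zero $z^*$, and let $\kappa=2+(\ell\log^2n+L)/\mu$. For $0<\epsilon\le\frac12$, Algorithm 1 performs $O(\kappa\log\kappa\,\log(1/\epsilon))$ sweeps and returns $z$ with*
$$\mathbb E\|z-z^*\|^2\le\epsilon^2\|z^0-z^*\|^2 .$$

*(b) Suppose only that $\mathcal A$ has a zero within distance $R_0>0$ of $z^0$. For $\epsilon>0$, a point $z'$ with $\mathbb E\operatorname{dist}(0,\mathcal Az')^2\le\epsilon^2$ can be computed at the cost of $\tilde O\big(1+(\ell+L)R_0/\epsilon\big)$ sweeps.*

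*Proof.* The cost of a sweep follows from Lemmas 5 and 6(b), since $N=O(n)$ and $Sz$ is computed by the FFT.

(a) Condition on $\bar z$, and let $\hat z=(I+\mathcal A/\lambda)^{-1}\bar z$. Strong monotonicity gives
$$\lambda\langle\bar z-\hat z,\hat z-z^*\rangle\ge\mu\|\hat z-z^*\|^2 ,$$
and therefore
$$\|\hat z-z^*\|\le(1-\theta)\|\bar z-z^*\|,\qquad\|\hat z-\bar z\|\le\|\bar z-z^*\| .$$

The point $\hat z$ solves (5) with the separable, $\lambda$-strongly monotone operator $\mathcal G+\lambda(\cdot-\bar z)$. By Lemma 6(b) and the choice of $\lambda$, Proposition 1 applies to every sweep in Step 2. After that step,
$$\big(\mathbb E\|z-\hat z\|^2\big)^{1/2}\le\tfrac\theta2\|\bar z-z^*\| .$$
By the triangle inequality, each outer iteration multiplies the root mean square distance to $z^*$ by at most $1-\theta/2$. Finally, $\theta^{-1}=O(\kappa)$.

(b) Let $\mu=\epsilon/(2R_0)$, and let $z_\mu$ be the zero of $\mathcal A+\mu(\cdot-z^0)$. Monotonicity gives $\|z_\mu-z^0\|\le R_0$. The map $\mathcal F=S+\mathcal B+\mu(\cdot-z^0)$ is Lipschitz with constant
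$$L_F=(2^pn)^{1/2}\ell+L+\mu .$$
Absorb the added term into $\mathcal G$ and apply part (a) with relative accuracy $\mu/(8L_F)$. This gives a point $z$ within the stated number of sweeps.

Now take one forward-backward step with the original $\mathcal G$:
$$z'=(I+\mathcal G/L_F)^{-1}(z-\mathcal Fz/L_F).$$
This step fixes $z_\mu$, so $\|z'-z_\mu\|\le2\|z-z_\mu\|$. Moreover,
$$
L_F(z-z')+\mathcal Fz'-\mathcal Fz-\mu(z'-z^0)\in\mathcal Az' .
$$
The norm of this vector is at most $8L_F\|z-z_\mu\|+\mu R_0$, whose root mean square is at most $2\mu R_0=\epsilon$. $\square$

**Remark 1.** Suppose $f=0$, $g$ is $\mu_g$-strongly convex, and $\nabla h$ is $L_h$-Lipschitz. In the variables $(\sqrt{\mu_g}\,x,\ s/\sqrt{L_h})$, the system is $1$-strongly monotone and $A$ is multiplied by $\sqrt{L_h/\mu_g}$. Relative accuracy $\epsilon$ in these variables therefore costs
$$\tilde O\Big(rn\big(1+\ell\sqrt{L_h/\mu_g}\,\big)\Big)$$
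operations, which is the accelerated rate.

### 4.2. Positive Semidefinite Problems

A positive semidefinite Toeplitz matrix need not have a positive semidefinite circulant extension of size $N$, and we are not given a factorization of it. We therefore treat (3) directly, using the second choice of $(Q,R)$.

Take $S=Q=H$, $R=I$ and $\nu=1/(4\Lambda^3)$. Define scalars $\gamma_u$ and $\tau_t$ by
$$
\sum_{u\ge0}\gamma_uz^u=\frac1{\nu D(z)+1/N},\qquad\tau_t=\frac1N\sum_{u\le t}\gamma_u .
$$
The solution of (9) is
$$
v_t=y+\tau_t(x-y)+\sum_{t'\le t}\gamma_{t-t'}\Pi_{t'}(x^+-x). \tag{15}
$$
A *symmetric sweep* maps $(x,y)$ to the pair $(x^+,y^+)$ defined by
$$
0\in(Hv_t)_{\pi(t)}+\partial g_{\pi(t)}\big(x^+_{\pi(t)}\big)\quad(0\le t<N),\qquad y^+=\frac1N\sum_tv_t . \tag{16}
$$
By (15), this is a triangular system with matrix entries $\gamma_{t-t'}H_{\pi(t),\pi(t')}$. Its diagonal is nonnegative because $\gamma_0>0$.

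**Lemma 7.** *Let $g$ be $\mu$-strongly convex with $\mu\ge32\Lambda^4\beta$, and let $x^*$ solve (3). Then*
$$
\mathbb E\big[\mu\|x^+-x^*\|^2+\|y^+-x^*\|_H^2\big]\le\tfrac14\big[\mu\|x-x^*\|^2+\|y-x^*\|_H^2\big].
$$

*Proof.* By (16) and $0\in Hx^*+\partial g(x^*)$, the left side of (11) is at most $-\mu\|x^+-x^*\|^2$. By convexity,
$$\frac1N\sum_t\|v_t-x^*\|_H^2\ge\|y^+-x^*\|_H^2 .$$
Hence the quantity inside the expectation is at most $\mathcal E$. Since $\omega=\beta$, inequality (10) gives
$$\mathbb E\mathcal E\le8\Lambda^4\beta\|x-x^*\|^2+\tfrac14\|y-x^*\|_H^2 .\qquad\square$$

> **Algorithm 2** (for $\mu$-strongly convex $g$).
>
> Set $\rho=6\Lambda^2\sqrt{\beta/\mu}$, $H'=H/(1+\rho)$, and $x=y=x^0$. Repeat:
>
> 1. Let $\tilde g(u)=g(u)+\frac{\rho\mu}2\|u-x\|^2+\rho\langle H'y,u\rangle$.
> 2. Starting from the pair $(x,x)$, perform $J=\lceil\log_2(4(1+n)(1+\rho))\rceil$ symmetric sweeps for $(H',\tilde g)$, each with a fresh affine order. Let $\tilde x$ be the first component of the result.
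> 3. Replace $(x,y)$ by $\big(\tilde x,\ (\rho y+\tilde x)/(1+\rho)\big)$.

**Theorem 3.** *Let $H$ be a symmetric positive semidefinite matrix of the form (1), with largest diagonal entry $\beta>0$. Let $g$ be separable and $\mu$-strongly convex, and let $x^*$ solve (3). For $0<\epsilon\le\frac12$, Algorithm 2 reaches*
$$\mathbb E\|x-x^*\|^2\le\epsilon^2\|x^0-x^*\|^2$$
*within $\tilde O\big(rn(1+\sqrt{\beta/\mu}\,)\big)$ operations.*

*Proof.* We use the seminorm $|(u,v)|^2=\mu\|u\|^2+\|v\|_H^2$. Condition on the current pair $(x,y)$, and put $(u,v)=(x-x^*,y-x^*)$.

*The exact outer step.* Let $\hat x$ be the exact minimizer for $(H',\tilde g)$, and let $\hat y=(\rho y+\hat x)/(1+\rho)$. Then
$$0\in H\hat y+\partial g(\hat x)+\rho\mu(\hat x-x).$$
With $(\hat u,\hat v)=(\hat x-x^*,\hat y-x^*)$, strong convexity gives
$$
\langle H\hat v,\hat u\rangle+\mu\|\hat u\|^2+\rho\mu\langle\hat u-u,\hat u\rangle\le0 .
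$$
Substituting $\hat u=(1+\rho)\hat v-\rho v$ in the first term yields
$$(1+\rho)|(\hat u,\hat v)|^2\le\rho\big(\mu\langle u,\hat u\rangle+\langle v,\hat v\rangle_H\big).$$
By the Cauchy–Schwarz inequality,
$$
|(\hat u,\hat v)|\le\frac\rho{1+\rho}|(u,v)|,\qquad\text{and hence}\qquad\sqrt\mu\,\|x-\hat x\|\le2|(u,v)| . \tag{17}
$$

*The inner error.* The inner problem has strong convexity modulus $\mu'=(1+\rho)\mu$ and largest diagonal entry $\beta'=\beta/(1+\rho)$. Thus $\mu'\ge36\Lambda^4\beta'$ and $\|H'\|\le n\beta'\le n\mu'$. Lemma 7 gives
$$
\mathbb E\|\tilde x-\hat x\|^2\le4^{-J}(1+n)\|x-\hat x\|^2 .
$$
The pair produced in Step 3 differs from $(\hat x,\hat y)$ by $\big(\tilde x-\hat x,\,(\tilde x-\hat x)/(1+\rho)\big)$. Since $\|H\|\le n\mu(1+\rho)^2$, the squared seminorm of this difference is at most $\mu(1+n)\|\tilde x-\hat x\|^2$. By (17), its root mean square is at most
$$2^{1-J}(1+n)|(u,v)|\le\frac{|(u,v)|}{2(1+\rho)} .$$

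Each outer iteration therefore multiplies the root mean square of $|(u,v)|$ by at most $1-\frac1{2(1+\rho)}$. Initially $|(u,v)|^2\le(\mu+n\beta)\|x^0-x^*\|^2$. So it suffices to run
$$\Big\lceil2(1+\rho)\ln\big(\epsilon^{-1}\sqrt{1+n\beta/\mu}\,\big)\Big\rceil$$
outer iterations.

*The cost.* A circulant remains circulant under an affine reordering. By Lemma 6(a), the triangular matrix in (16) is therefore $r$-structured. The constant term in (16) requires two FFT-based products with $H$, and Lemma 5 then applies with $\lambda=\rho\mu$. Finally, (15) gives
$$
y^+=y+\Big(\frac1N\sum_t\tau_t\Big)(x-y)+\sum_t\tau_{N-1-t}\,\Pi_t(x^+-x),
$$
which costs $O(N)$. Each symmetric sweep thus costs $O(rn\log^2n)$ operations. $\square$

### 4.3. Comparison with Full Updates

The gain is not an artifact of the analysis of full updates. The following instance repeats each variable of Nesterov's tridiagonal example [15].

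**Proposition 2.** *Let $k$ be a positive even integer and $n=k^3$. There is an instance of (3) on a two-dimensional grid, with $r=1$, $\beta=2$ and $g(x)=\frac12\|x\|^2-\langle q,x\rangle$, that has the following property. Suppose $x$ is obtained from $q$ by linear combinations, coordinatewise maps that fix zero, and fewer than $n^{1/3}/2$ products with $H$. Then $\|x-x^*\|>\frac14\|x^*\|$.*

*Proof.* On a $k\times k^2$ grid, let $H=T\otimes\mathbf 1\mathbf 1^\top$, where $T$ is the $k\times k$ matrix $\operatorname{tridiag}(-1,2,-1)$. Let $q$ be the indicator of the first row. Each product extends the support by at most one row, so $x$ vanishes on the last $k/2$ rows.

The solution is constant on each row. On the $i$th row from the end it is proportional to $\sinh(i\vartheta)$, where $\cosh\vartheta=1+1/(2k^2)$. Since $\vartheta\le1/k$,
$$i\vartheta\le\sinh(i\vartheta)\le i\vartheta\sinh1\qquad(1\le i\le k).$$
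Also $\sum_{i\le k}i^2\le8\sum_{i\le k/2}i^2$. The last $k/2$ rows therefore carry at least the fraction $1/(8\sinh^21)>1/16$ of $\|x^*\|^2$. $\square$

With full products costing at least $n$ each, such methods spend order $n^{4/3}$ operations on this instance. Theorem 3 gives $\tilde O(n)$.

## 5. Applications

### 5.1. Machine Learning

Consider Gaussian process regression with a stationary covariance $\psi$ on the grid $\Omega$. Data $q_i$ are observed on an arbitrary subset $O\subseteq\Omega$, with noise variances $\sigma_i^2\ge\sigma^2>0$. Computing the posterior mean requires solving
$$\big((T_\psi)_{OO}+\operatorname{diag}(\sigma_i^2)\big)x=q .$$
This is (3) with $H=T_\psi$, where $g_i(t)=\frac12\sigma_i^2t^2-q_it$ for $i\in O$ and $g_i$ is the indicator function of $\{0\}$ otherwise. Theorem 3 solves it in
$$\tilde O\Big(n\big(1+\sqrt{\psi(0)}/\sigma\big)\Big)$$
operations. For a bounded signal-to-noise ratio, the cost is nearly linear in the grid size, for every correlation length and every pattern of missing data.

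### 5.2. Imaging

**Deblurring.** Let $A$ be the periodic average over a set of $m$ pixels of any shape. Then $\|A\|=1$ and $\ell=O(m^{-1/2})$. Let $h$ be a separable loss with $L_h$-Lipschitz gradient, such as a squared or Huber loss with missing pixels. Let $g$ be separable and $\mu_g$-strongly convex, such as an elastic net with box constraints. Remark 1 gives the cost
$$\tilde O\Big(n+n\sqrt{L_h/(m\mu_g)}\Big).$$
The second term is smaller by $\sqrt m$ than in the bound for the accelerated proximal gradient method.

**Total variation.** Anisotropic total variation with weight $\delta$ also fits (2). Give the image grid a third axis with three layers. Put the blur kernel $\psi$ in the first layer and the two difference kernels, multiplied by $\delta$, in the others. The mask $V_1$ keeps only the first input layer, and $U_1$ removes differences that cross the boundary. Take $h_i=|\cdot|$ on the difference layers. Then $\ell^2=\|\psi\|_2^2+4\delta^2$, and Theorem 2(b) applies whenever a primal-dual solution exists.

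**Fourier sampling.** Suppose that $m$ of the $n$ Fourier coefficients of a real signal are observed, on a set closed under negation. The Hessian of the least squares term is a circulant projector with $\|H\|=1$ and $\beta=m/n$. For any separable $\mu$-strongly convex regularizer, Theorem 3 gives the cost $\tilde O(n+\sqrt{nm/\mu})$ in place of $\tilde O(n+n/\sqrt\mu)$. The frequencies need not be random.

## 6. Conclusions

For convolutions on grids of fixed dimension, coupled to separable convex functions, the pass counts of randomized coordinate methods and the cost per pass of the FFT can be attained together, up to logarithmic factors. Affine orders preserve the convolution structure, and the energy inequality shows that their pairwise uniformity suffices once the Gauss–Seidel triangle is replaced by a filtered one.

Our results are operation counts in exact arithmetic. We have not optimized the logarithmic factors, analyzed rounding errors in (14), or run numerical experiments. Theorem 1 holds for every monotone matrix, so it is natural to ask which other fast transforms allow its splitting to be applied in nearly linear time.

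## Appendix A. Proof of Lemma 1

In this appendix $\pi$ denotes the usual constant. The function $D(z)$ is analytic in a neighborhood of the closed unit disk. Let $z=e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$, and put $s=|1-z|\in[0,2]$. Direct calculation gives
$$
\operatorname{Re}\frac{1-z}{1-\alpha_jz}=\frac{(1+\alpha_j)s^2}{2(4^{-j}+\alpha_js^2)}\ge\frac{s^2}{2(4^{-j}+s^2)}\ge0 .
$$
If $s\ge1/N$, some $j\in\{0,\dots,\Lambda-2\}$ satisfies $2^{-j}\le s\le2^{1-j}$. The corresponding term of (8) has real part at least $2^{-j}/4\ge s/8$. If $s<1/N$, the constant term already exceeds $s/8$. Since $s\ge2|\vartheta|/\pi$, in both cases
$$
\operatorname{Re}D(e^{\mathrm i\vartheta})\ge\max\Big\{\frac1N,\frac{|\vartheta|}{4\pi}\Big\}.
$$
Therefore
$$
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\vartheta}{\operatorname{Re}D(e^{\mathrm i\vartheta})}\le4\int_0^1\min\{N,1/u\}\,du=4(1+\ln N)\le4\Lambda .
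$$

For $\varphi\in\mathbb R^N$, let $\hat\varphi(\vartheta)=\sum_t\varphi_te^{\mathrm it\vartheta}$. Parseval's identity gives
$$\varphi^\top D\varphi=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}D(e^{\mathrm i\vartheta})\,|\hat\varphi(\vartheta)|^2\,d\vartheta .$$
By the Cauchy–Schwarz inequality,
$$
\|\varphi\|_\infty^2\le\Big(\frac1{2\pi}\int_{-\pi}^\pi|\hat\varphi(\vartheta)|\,d\vartheta\Big)^2\le4\Lambda\,\varphi^\top D\varphi .
$$
This proves positive definiteness. It also shows that, for every $\chi\in\mathbb R^N$,
$$
\chi^\top P\chi=\sup_{\varphi\ne0}\frac{(\chi^\top\varphi)^2}{\varphi^\top D\varphi}\le4\Lambda\|\chi\|_1^2 . \tag{18}
$$
Taking coordinate vectors in (18) gives $\operatorname{tr}P\le4\Lambda N$.

Finally, the entries of $D\mathbf 1$ are the first $N$ coefficients of
$$
\frac{D(z)}{1-z}=\frac1{N(1-z)}+\sum_{j=0}^{\Lambda-2}\frac{2^{-j}}{1-\alpha_jz}.
$$
Each of these $\Lambda$ terms has nonnegative coefficients, and its first $N$ coefficients sum to at most $1$. Hence $\|D\mathbf 1\|_1\le\Lambda$, and (18) gives $(D\mathbf 1)^\top P(D\mathbf 1)\le4\Lambda^3$. $\square$
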